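# Global Lipschitz bounds for Markowitz portfolios with a target return

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sensitivity of the long-only Markowitz portfolio with a target return and a positive definite covariance matrix, with or without proportional transaction costs. The explicit global bounds of Guigues grow like the square root of the perturbation of the mean returns. We prove explicit global bounds that are linear in this perturbation. For a fixed target below the largest attainable return, the constant depends on this margin, on a condition number $K$ of the covariance matrix, on the spacing of the nominal mean returns, and on the costs. After integration over the feasible targets, the margin and the spacing disappear. The constant is then at most $17K$ without costs, and at most $17K/(1-\mu)$ if selling costs do not exceed $\mu$. In the model without costs, examples show that these orders cannot be lowered. For that model we also find the best bound of Guigues' form, in the range where it is at most one.

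**Keywords** Markowitz model · Sensitivity analysis · Lipschitz stability · Efficient frontier · Quadratic programming

## 1 Introduction

We consider the Markowitz problem with a target return $\ell$ [8] and its version with transaction costs [5]. Let $x_1^*$ and $x_2^*$ be the portfolios selected for two values $(\rho_1,Q_1)$ and $(\rho_2,Q_2)$ of the mean return vector and the covariance matrix. We look for explicit bounds on the turnover $\|x_2^*-x_1^*\|_1$ that hold for perturbations of any size. The difficulty comes from $\rho$, which is a row of the constraint matrix.

The closest earlier result is Theorem 3.2 of Guigues [7]. Let $\|Q\|_\infty$ be the largest absolute entry of $Q$, and set
$$\varepsilon=\|\rho_2-\rho_1\|_\infty,\qquad \eta=\|Q_2-Q_1\|_\infty,\qquad \beta=\min_{\|x\|_1=1}x^\top Q_1x,\qquad K=\frac{\|Q_1\|_\infty}{\beta}.$$
If both problems can exceed the target by a margin $\kappa>0$, that theorem gives
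$$\|x_2^*-x_1^*\|_1\le \frac{\eta+\sqrt{\eta^2+\frac2\kappa(\|Q_1\|_\infty+\|Q_2\|_\infty)\beta\varepsilon}}{2\beta}.\tag{1}$$
For $Q_1=Q_2$ the right-hand side is $\sqrt{K\varepsilon/\kappa}$.

The Lipschitz estimates known to us are local, or concern other perturbations, or need more regularity. Best and Grauer [2] follow the solution by parametric programming for fixed $Q$, and eigenvalue bounds under general convex constraints are announced in [1]. Daniel [4] obtains a local radial Lipschitz property without an explicit constant. Robinson [12] shows that Slater's condition does not make the solution of a quadratic program locally Lipschitz; see also [10]. Subotić, Hauswirth and Dörfler [13] give explicit global constants when the active constraints are uniformly linearly independent. This fails in our problem whenever all the assets held have mean $\ell$. Cánovas, Fukushima and Parra [3] compute the exact Lipschitz modulus, but with $Q$ and the constraint matrix fixed.

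We replace the square root in (1) by a linear term. Without costs and for $Q_1=Q_2$, Theorem 3.1 gives the following.

- Under the hypotheses of (1), the turnover is at most $(K/(4\kappa)+3\sqrt K/\gamma)\,\varepsilon$. Here $\gamma$ is an explicit spacing of the nominal means, which is always positive.
- Under the same hypotheses, it is at most $\frac94K\varepsilon/\kappa$, except for a set of targets of length at most $\kappa/(4K)$. This set does not depend on the perturbation.
- Its integral over the targets feasible for both problems is at most $17K\varepsilon$, with no assumption on $\rho_1$ and $\rho_2$.

Section 2 states the model and describes the path of efficient portfolios. Section 3 contains the Lipschitz bounds and a sharp form of (1). Section 4 discusses optimality through three examples. The main technical step, a bound on the length of the efficient path that does not depend on the mean returns, is proved in the Appendix.

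## 2 Markowitz model and efficient path

### 2.1 The model

There are $n$ risky assets and a risk-free asset (cash) with return $\rho_0>0$. We write $\mathbf e=(1,\dots,1)^\top$ and denote the canonical basis by $e_1,\dots,e_n$. The initial holdings $(x^-,x_0^-)\ge0$ are normalized by $\mathbf e^\top x^-+x_0^-=1$, so that amounts are fractions of the initial wealth. Selling and buying asset $j$ have proportional costs $\mu_j$ and $\nu_j$. The largest amount of cash compatible with risky holdings $x$ is
$$c(x)=x_0^-+\sum_{j=1}^n\big[(1-\mu_j)(x_j^--x_j)_+-(1+\nu_j)(x_j-x_j^-)_+\big].$$
Let $X=\{x\ge0: c(x)\ge0\}$ and $g_\rho(x)=\rho^\top x+\rho_0c(x)$. The problem is
$$\min\ \tfrac12x^\top Qx\quad\text{subject to}\quad x\in X,\quad g_\rho(x)\ge\ell.\tag{2}$$
For $0<\mu_j,\nu_j<1$, this is problem $P''$ of [7] after elimination of the trading variables. For $\mu=\nu=0$ and $x^-=0$, it is problem $P'$ of [7]. We keep these names, and put $m=1-\max_j\mu_j$, so that $m=1$ for $P'$.

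The functions $c$ and $g_\rho$ are concave. The set $X$ is convex and compact, contains $0$, and is contained in $\{x\ge0:\mathbf e^\top x\le1\}$. Let $\ell_0=\rho_0c(0)$ and $\ell_{\max}(\rho)=\max_Xg_\rho$. For two sets of parameters we consider the following hypotheses.

**H1.** $Q_1$ and $Q_2$ are positive definite.

**H2.** $\ell>\ell_0$.

**H3.** $\ell+\kappa\le\ell_{\max}(\rho_i)$ for $i=1,2$, where $\kappa>0$.

The first two are those of [7]. Hypothesis H3 of [7] says that investing everything in one suitable asset returns more than $\ell+\kappa$, so it implies ours.

### 2.2 Properties of the efficient path

Fix $\rho$ and $Q\succ0$, and write $g=g_\rho$, $S=\|Q\|_\infty$ and $\|v\|_Q=\sqrt{v^\top Qv}$. Note that $\|z\|_Q^2\le S$ on $X$. For $\ell\le\ell_{\max}$, let $x(\ell)$ and $V(\ell)$ be the solution and the value of (2). We call $x(\cdot)$ the *efficient path*. First-order optimality reads
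$$x(\ell)^\top Q\,(z-x(\ell))\ge0\qquad\text{for all }z\in X\text{ with }g(z)\ge\ell.\tag{3}$$

**Lemma 2.1**

(i) *We have $x(\ell)=0$ for $\ell\le\ell_0$ and $g(x(\ell))=\ell$ for $\ell\ge\ell_0$. The function $V$ is convex and nondecreasing, with values in $[0,S/2]$. Both $V$ and $x$ are continuous, and $\|x(\ell')-x(\ell)\|_Q\le\sqrt S$ for all $\ell,\ell'\le \ell_{\max}$.*

(ii) *For $\ell_0<\ell<\ell_{\max}$ there is $\lambda(\ell)\ge0$ such that*
$$x(\ell)^\top Q\,(z-x(\ell))\ge\lambda(\ell)\,(g(z)-\ell)\qquad\text{for all }z\in X.\tag{4}$$
*This number is a subgradient of $V$ at $\ell$, and $\lambda(\ell)\le S/(4(\ell_{\max}-\ell))$.*

*Proof* (i) If $\ell>\ell_0$, then $x(\ell)\ne0$. If the return constraint were slack, we could shrink $x(\ell)$ towards $0$ and lower the variance. The value of a convex program is convex in the right-hand side, and $V$ is lower semicontinuous by compactness. Hence $V$ is continuous, and compactness and uniqueness give the continuity of $x$. For $\ell<\ell'$, inequality (3) with $z=x(\ell')$ gives $\|x(\ell')-x(\ell)\|_Q^2\le\|x(\ell')\|_Q^2\le S$.

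(ii) By Slater's condition, $x=x(\ell)$ minimizes $\frac12\|\cdot\|_Q^2-\lambda g$ over $X$ for some $\lambda\ge0$. Moving from $x$ towards $z$ and using the concavity of $g$ gives (4). With $z=x(\ell')$ we obtain $V(\ell')-V(\ell)\ge\lambda(\ell'-\ell)$. With $z$ a maximizer of $g$ we obtain
$$\lambda(\ell_{\max}-\ell)\le\|x\|_Q(\sqrt S-\|x\|_Q)\le S/4.\qquad\square$$

The *rates* of the problem are the numbers $\rho_0$, $\rho(j)/(1-\mu_j)$ and $\rho(j)/(1+\nu_j)$. They form a set $\mathcal R$ with at most $2n+1$ elements. For $P'$ they are just the mean returns.

We divide $X$ into finitely many *cells*. A cell specifies whether $c(x)=0$ or $c(x)>0$. For each $j$, it also specifies whether $x_j=0$, $x_j=x_j^-$, $0<x_j<x_j^-$ or $x_j>x_j^-$. In the last two cases asset $j$ is called *free*. Its price is then $p_j=1-\mu_j$ or $p_j=1+\nu_j$ respectively, and its rate is $r_j=\rho(j)/p_j$. Cash is free if $c(x)>0$, and we set $p_0=1$, $r_0=\rho_0$, $e_0=0$.

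Each cell $F$ is open in its affine hull. Its direction space $T_F$ consists of the vectors $v$ supported on the free risky assets, with the additional condition $\sum_jp_jv_j=0$ if cash is not free. On $F$ the function $g$ is affine, with linear part
$$G_F(v)=\sum_jp_j(r_j-\rho_0)v_j .$$
Let $J_F$ be the convex hull of the rates of the free assets, cash included when it is free. Let $s_F$ be the length of $J_F$.

The piecewise affine structure below goes back to Markowitz [9]. The estimate (5) is a quantitative relative of Dybvig's observation [6] that, without costs, the frontier can have a kink only where all assets held have the same mean.

**Lemma 2.2** *The efficient path is piecewise affine. For all but finitely many $\ell\in(\ell_0,\ell_{\max})$, the cell $F$ containing $x(\ell)$ satisfies $x'(\ell)\in T_F$, $G_F(x'(\ell))=1$, $s_F>0$ and*
$$V''(\ell)=\|x'(\ell)\|_Q^2,\qquad \|x'(\ell)\|_Q\le\frac{2\sqrt S}{m\,s_F}.\tag{5}$$

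*Proof* A cell on which $g$ is constant contains $x(\ell)$ for at most one $\ell>\ell_0$. We discard these targets.

On any other cell $F$, let $v_F$ be the vector of least $Q$-norm in $\{v\in T_F:G_F(v)=1\}$. If $x(\ell)\in F$, then $x(\ell)$ minimizes $\|\cdot\|_Q$ locally, hence globally, on the affine hull of $F\cap\{g=\ell\}$. Therefore $x(\ell)=\xi_F+\ell v_F$ for a vector $\xi_F$ independent of $\ell$. Two distinct affine maps agree at one point at most, and we discard these points too. By continuity, $x$ coincides with a single one of these maps on each remaining interval. Thus $x'=v_F$ and $V''=\|v_F\|_Q^2$.

If all free rates were equal, $G_F$ would vanish on $T_F$. Hence $s_F>0$. Let $i$ and $j$ be free assets with the largest and the smallest rate. The vector $v=(e_i/p_i-e_j/p_j)/s_F$ belongs to $T_F$ and satisfies $G_F(v)=1$. So $\|v_F\|_Q\le\|v\|_Q\le2\sqrt S/(ms_F)$. □

## 3 Sensitivity analysis

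From now on $Q=Q_1$, $S=\|Q_1\|_\infty$ and $K=S/\beta$. The path $x(\cdot)$, the function $V$ and the rates are those of the nominal parameters $(\rho_1,Q_1)$. We abbreviate $g_i=g_{\rho_i}$ and $\delta=\rho_2-\rho_1$, so that $g_2(z)=g_1(z)+\delta^\top z$.

Averaging $s^\top Qs\ge\beta n^2$ over $s\in\{-1,1\}^n$ gives $nS\ge\beta n^2$, that is, $K\ge n$. We estimate
$$d(\ell)=\beta^{-1/2}\|x_2^*-x_1^*\|_Q ,$$
where $x_i^*$ solves (2) for $(\ell,\rho_i,Q_i)$. This quantity controls both norms used in [7], since
$$\|x_2^*-x_1^*\|_1\le d(\ell),\qquad \|x_2^*-x_1^*\|_2\le\sqrt{\beta/\lambda_{\min}(Q_1)}\;d(\ell).$$

### 3.1 Lipschitz bounds

**Definition 3.1** For $P'$, the *spacing* $\gamma$ is the length of the shortest closed interval containing $\ell$ and two distinct nominal rates. For $P''$, it is the smallest distance between two distinct nominal rates.

Ties between rates are allowed, and $\gamma>0$ as soon as $\ell_0<\ell_{\max}(\rho_1)$. For $P'$, the spacing is small only when two different means are both close to the target.

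**Theorem 3.1** *Consider $P'$ or $P''$ and assume H1.*

(i) *Under H2 and H3,*
$$d(\ell)\le\frac\eta\beta+\Big(\frac K{4\kappa}+\frac{3\sqrt K}{m\gamma}\Big)\varepsilon.\tag{6}$$

(ii) *For all $\kappa>0$ and $\alpha\ge2$, there is a set $E\subset\mathbb R$ of Lebesgue measure at most $\kappa/(\alpha^2K)$, independent of $(\rho_2,Q_2)$, such that under H2 and H3*
$$d(\ell)\le\frac\eta\beta+\Big(\alpha+\frac14\Big)\frac{K\varepsilon}{\kappa}\qquad\text{whenever }\ell\notin E.\tag{7}$$

(iii) *Let $\rho_1,\rho_2$ be arbitrary, and let $I=(\ell_0,\min_i\ell_{\max}(\rho_i))$. With $L$ as in Proposition 3.2 below,*
$$\int_I d(\ell)\,d\ell\le|I|\frac\eta\beta+\Big(\frac K2+2L\Big)\varepsilon\le|I|\frac\eta\beta+\frac{17K}m\,\varepsilon.\tag{8}$$

As in [7], we work with the variational inequalities obtained by dualizing the return constraint. The difference is that we compare $x_2^*$ with the nominal portfolio of a *shifted* target. This comparison is linear in the perturbation.

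**Proposition 3.1** *Assume H1 and let $\ell\in I$. Let $\tilde\lambda(\ell)$ be a multiplier given by Lemma 2.1 for the parameters $(\rho_2,Q_1)$. There is $\ell'\le\ell_{\max}(\rho_1)$ with $|\ell'-\ell|\le\varepsilon$ such that*
$$d(\ell)\le\frac{\eta+\tilde\lambda(\ell)\varepsilon}{\beta}+\omega,\qquad\text{where }\ \omega=\beta^{-1/2}\|x(\ell')-x(\ell)\|_Q.\tag{9}$$

*Proof* Let $\tilde x$ solve (2) for $(\ell,\rho_2,Q_1)$. The problems defining $\tilde x$ and $x_2^*$ have the same feasible set. Adding their inequalities (3) gives
$$\|x_2^*-\tilde x\|_Q^2\le(\tilde x-x_2^*)^\top(Q_2-Q_1)x_2^*\le\eta\|x_2^*-\tilde x\|_1 .$$
Hence $\|x_2^*-\tilde x\|_Q\le\eta/\sqrt\beta$.

Now let $\ell'=g_1(\tilde x)=\ell-\delta^\top\tilde x$ and $y=x(\ell')$. Then $|\ell'-\ell|\le\varepsilon$. The point $\tilde x$ is feasible for the nominal problem with target $\ell'$, so $y^\top Q(\tilde x-y)\ge0$. Since $g_1(y)\ge g_1(\tilde x)$, inequality (4) for $\tilde x$ yields
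$$\tilde x^\top Q(y-\tilde x)\ge\tilde\lambda\,(g_2(y)-g_2(\tilde x))\ge\tilde\lambda\,\delta^\top(y-\tilde x).$$
Adding the last two inequalities gives $\|\tilde x-y\|_Q^2\le\tilde\lambda\varepsilon\|\tilde x-y\|_1$. Hence $\|\tilde x-y\|_Q\le\tilde\lambda\varepsilon/\sqrt\beta$, and the triangle inequality gives (9). □

It remains to control the motion of the nominal path. The next result is proved in the Appendix.

**Proposition 3.2** *For $P'$ and $P''$, for $Q\succ0$ and for every mean return vector,*
$$L:=\beta^{-1/2}\int_{\ell_0}^{\ell_{\max}}\|x'(\ell)\|_Q\,d\ell\le\sqrt{8Kn\Big(8+\ln\frac K{m^2n}\Big)}\le\frac{8K}m .$$

In particular, the total turnover along the efficient frontier is at most $8K/m$.

*Proof of Theorem 3.1* We start from (9). Under H3, Lemma 2.1 gives $\tilde\lambda\varepsilon/\beta\le K\varepsilon/(4\kappa)$. It also gives $\omega\le\sqrt K$ in all cases.

(i) For $P''$ we have $s_F\ge\gamma$ in (5), so $\omega\le2\sqrt K\varepsilon/(m\gamma)$.

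For $P'$, consider a target $s>\ell_0$ between $\ell$ and $\ell'$ to which Lemma 2.2 applies, and let $F$ be the cell of $x(s)$. The return $s$ is a convex combination of the means of the assets held, so $s\in J_F$. The convex hull of $J_F\cup\{\ell\}$ therefore has length at most $s_F+\varepsilon$. It contains two distinct rates, so $s_F\ge\gamma-\varepsilon$. Integrating (5), we obtain
$$\omega(\gamma-\varepsilon)\le2\sqrt K\varepsilon,$$
which is trivially true if $\varepsilon\ge\gamma$. Adding $\omega\varepsilon\le\sqrt K\varepsilon$ gives $\omega\le3\sqrt K\varepsilon/\gamma$.

(ii) Let $f=\|x'\|_Q^2/\beta$ on $(\ell_0,\ell_{\max}(\rho_1)-\kappa/2)$ and $f=0$ elsewhere. By (5), $\beta\int f$ is at most the left derivative of $V$ at $\ell_{\max}(\rho_1)-\kappa/2$. Lemma 2.1 then gives $\int f\le K/(2\kappa)$.

Let $E$ be the union of the bounded open intervals on which the mean of $f$ exceeds $(\alpha K/\kappa)^2$. We use the usual proof of the Hardy–Littlewood maximal inequality. Each compact subset of $E$ is covered by finitely many of these intervals, with no point in more than two of them. Hence
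$$|E|\le2\Big(\frac\kappa{\alpha K}\Big)^2\int f\le\frac\kappa{\alpha^2K}.$$
Let $\ell\notin E$. By a limiting argument, the mean of $f$ is at most $(\alpha K/\kappa)^2$ on every interval with endpoint $\ell$. If $\varepsilon\le\kappa/2$, then $\ell$ and $\ell'$ are at most $\ell_{\max}(\rho_1)-\kappa/2$, and the Cauchy–Schwarz inequality gives $\omega\le\alpha K\varepsilon/\kappa$. If $\varepsilon>\kappa/2$, the same bound follows from $\omega\le\sqrt K\le K$ and $\alpha\ge2$.

(iii) The multiplier $\tilde\lambda$ is a subgradient of a nondecreasing convex function with values in $[0,S/2]$. Hence $\int_I\tilde\lambda\le S/2$. Extend $x'$ by zero outside $(\ell_0,\ell_{\max}(\rho_1))$. Then
$$\omega\le\beta^{-1/2}\int_{\ell-\varepsilon}^{\ell+\varepsilon}\|x'(s)\|_Q\,ds .$$
By Fubini's theorem, the integral of the right-hand side over $\ell$ is at most $2\varepsilon L$. We conclude with (9) and Proposition 3.2. □

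### 3.2 A sharp form of the square-root bound

Suppose now that we want a bound at every target which, like (1), does not use the spacing. Put
$$\bar S=\max_i\|Q_i\|_\infty,\qquad a=\frac\eta\beta,\qquad b=\frac{\bar S\varepsilon}{\kappa\beta},$$
and
$$\Psi(a,b)=\begin{cases}\frac12\big(a+\sqrt{a^2+b}\big)&\text{if }a+b/4\le1,\\[2pt] a+b/4&\text{otherwise.}\end{cases}$$
Note that $\Psi(a,b)\le1$ exactly when $a+b/4\le1$.

**Theorem 3.2** *For $P'$ and $P''$, under H1, H2 and H3,*
$$\|x_2^*-x_1^*\|_1\le\min\{2,\Psi(a,b)\}.\tag{10}$$
*Conversely, let $a\ge0$ and $b>0$ satisfy $a+b/4\le1$. There is a sequence of pairs of problems $P'$ with four risky assets, satisfying H1–H3, whose two ratios tend to $(a,b)$ and whose turnover tends to $\Psi(a,b)$.*

*Proof* Let $v=x_2^*-x_1^*$ and $t=\|v\|_1\le2$. Write (4) for each of the two problems, with $z$ the solution of the other. We have $g_1(x_2^*)-\ell=-\delta^\top x_2^*$ and $g_2(x_1^*)-\ell=\delta^\top x_1^*$. Adding the two inequalities therefore gives
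$$v^\top Q_1v\le-v^\top(Q_2-Q_1)x_2^*+\delta^\top(\lambda_1x_2^*-\lambda_2x_1^*).$$
The multipliers lie in $[0,\Lambda]$, where $\Lambda=\bar S/(4\kappa)$. The convex function $(\lambda_1,\lambda_2)\mapsto\|\lambda_1x_2^*-\lambda_2x_1^*\|_1$ attains its maximum over $[0,\Lambda]^2$ at a vertex. So it is at most $\Lambda\max(1,t)$, and
$$t^2\le at+\frac b4\max(1,t).$$
This is equivalent to $t\le\Psi(a,b)$. The converse is Example 4.3. □

The bound (10) is never larger than (1). Indeed, $t=\min\{2,\Psi\}$ satisfies $t^2\le at+b/2$, while (1) is at least the positive root of $t^2=at+b/2$. For $Q_1=Q_2$ and $b\le4$, the bound (10) is exactly half of (1).

## 4 Optimality of the bounds

All the examples concern $P'$. In this model $X$ is a simplex and $g_\rho$ is affine, so (4) only needs to be checked at the vertices. Thus a point $x\in X$ with $g_\rho(x)=\ell$ is optimal if, for some $\lambda\ge0$,
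$$(Qx)_j-x^\top Qx\ge\lambda(\rho(j)-\ell)\quad(1\le j\le n),\qquad x^\top Qx\le\lambda(\ell-\rho_0).\tag{11}$$
Within this section, subscripts on an unstarred $x$ denote coordinates, and $h=(1,1,1,2)^\top$.

### 4.1 The role of the condition number

**Example 4.1** Let $M\ge1$ and let $Q_1=Q_2$ be given by the form $M(x_1+x_2)^2+(x_1-x_2)^2$. Since $\|x\|_1=\max(|x_1+x_2|,|x_1-x_2|)$, we have $\beta=1$ and $K=M+1$.

Take the two mean vectors $(\rho_0+1)\mathbf e\pm\theta(1,-1)^\top$ with $0<\theta\le1/M$, so that $\varepsilon=2\theta$. For $\ell=\rho_0+s$ with $0<s<1$, minimizing under the return constraint alone gives
$$x_1+x_2=\frac s{1+M\theta^2},\qquad x_1-x_2=\pm\frac{M\theta s}{1+M\theta^2}.$$
These points belong to $X$, so they are the solutions. The turnover is $M\varepsilon s/(1+M\theta^2)$, and its ratio to $\varepsilon$ tends to $(K-1)s$ as $\theta\to0$.

For $s=1/2$ we can take $\kappa=1/2$, and $\gamma\to1/2$. Letting $K\to\infty$ shows that the coefficient $1/4$ in (6) cannot be lowered. Integrating over $s$ gives $(K-1)/2$. Since $L=o(K)$ for fixed $n$, the coefficient $1/2$ in (8) cannot be lowered either.

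### 4.2 The role of the spacing

**Example 4.2** Let $M\ge1$ and let $Q_1=Q_2=Q$ be given by the form
$$Mx_3^2+(x_2-x_1-\sqrt Mx_3)^2+M(h^\top x)^2+Mx_4^2 .$$
Then $S=5M$, and the vector $(1,-1,0,0)^\top$ shows that $\beta\le1$. If the form is at most $1$, then $|x_3|$, $|x_4|$ and $|h^\top x|$ are at most $1$. This gives $|x_2-x_1|\le2$ and $|x_1+x_2|\le4$, hence $\|x\|_1\le6$. Therefore $5M\le K\le180M$.

Let $r=\rho_0+3$, $0<\gamma\le1/(1+\sqrt M)$ and $0\le\varepsilon\le\gamma^2/4$. Take
$$\rho_1=(r,\,r,\,r+\gamma,\,r+1)^\top,\qquad\rho_2=\rho_1-\varepsilon\mathbf e .$$
For $\gamma/2\le\tau\le\gamma$, define the point of $X$
$$\xi(\tau)=\Big(\frac{1-\tau-\sqrt M\tau}2,\ \frac{1-\tau+\sqrt M\tau}2,\ \tau,\ 0\Big)^\top .$$
We have $Q\xi=Mh+M\tau e_3$ and $\xi^\top Q\xi=M+M\tau^2$. For the means $\rho_2$ and the target $r-\varepsilon+\gamma\tau$, condition (11) holds with $\lambda=M\tau/\gamma\in[M/2,M]$. Indeed, it is an equality for $j\le3$, it reduces to $\lambda\le M$ for $j=4$, and its last part reduces to $M\le(3-\varepsilon)\lambda$. The case $\varepsilon=0$ covers the nominal problem.

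Consequently, for every $\ell\in[r+\gamma^2/2,\ r+3\gamma^2/4]$, we have $x_1^*=\xi((\ell-r)/\gamma)$ and $x_2^*=\xi((\ell-r+\varepsilon)/\gamma)$. Thus
$$\|x_2^*-x_1^*\|_1=(1+\sqrt M)\,\frac\varepsilon\gamma\ge\frac{\sqrt K}{14\gamma}\,\varepsilon .$$
For these targets the spacing is $\gamma$, and H3 holds with $\kappa=1/2$. We draw three conclusions.

- Letting $\gamma\to0$ shows that the term $\sqrt K/\gamma$ in (6) is necessary, up to an absolute constant.
- For $\varepsilon=\gamma^2/4$ the turnover is $(1+\sqrt M)\sqrt\varepsilon/2$. So no exponent larger than $1/2$ is valid for all targets and all mean vectors with a constant depending only on $Q$ and $\kappa$.
- For $\gamma=1/(720\alpha\sqrt M)$ and $\varepsilon>0$, the turnover exceeds $2\alpha K\varepsilon/\kappa$. Then (7) fails on an interval of length $\gamma^2/4\ge10^{-6}\kappa/(\alpha^2K)$. So the size of $E$ has the right order.

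### 4.3 Sharpness of Theorem 3.2

**Example 4.3** Let $a\ge0$ and $b>0$ with $a+b/4\le1$, and let $t=\Psi(a,b)$. Then $t^2-at=b/4$ and $a<t\le1$. Define the column vectors
$$u=\big(\tfrac t2,0,1-\tfrac t2,0\big),\qquad v=\big(0,\tfrac t2,1-\tfrac t2,0\big),$$
$$f=\big(-1,1,\tfrac t{2-t},0\big),\qquad \tilde f=(-1,1,1,0),\qquad q=e_3-\big(1-\tfrac t2\big)(1,1,1,0).$$
The vectors $q$ and $e_4$ are orthogonal to $u$ and $v$. Moreover $f^\top u=0$, $f^\top v=t$, $\tilde f^\top u=1-t$ and $\tilde f^\top v=1$. For large $M$, set
$$Q_1=ff^\top+M(qq^\top+e_4e_4^\top)+M^2hh^\top,\qquad Q_2=Q_1-a\tilde f\tilde f^\top .$$
Then $\eta=a$ and $\bar S=4M^2+M$.

The vectors orthogonal to $q$, $e_4$ and $h$ are the multiples of $(-1,1,0,0)^\top$. On that line, $|f^\top x|=|\tilde f^\top x|=\|x\|_1$. By compactness of the unit sphere of $\|\cdot\|_1$, the minima of the two forms on this sphere tend to $1$ and to $1-a>0$ as $M\to\infty$. So $\beta\to1$, and H1 holds for large $M$.

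We have $Q_1u=M^2h$, $Q_2v=M^2h+tf-a\tilde f$ and $v^\top Q_2v=M^2+t^2-a$. Let $\lambda=M^2-1$ and $\ell\ge\rho_0+2$, and define
$$\rho_2(j)=\ell+\frac{(Q_2v)_j-v^\top Q_2v}{\lambda}\quad(j\le3),\qquad\rho_2(4)=\ell+1 .$$
Then $\rho_2^\top v=\ell$ and (11) holds at $v$, so $x_2^*=v$. Also
$$\rho_2^\top u=\ell-\frac{t^2-at}\lambda=\ell-\frac b{4\lambda}.$$
Put $\varepsilon=b/(4\lambda)$ and $\rho_1=\rho_2+\varepsilon\mathbf e$. Then $u$ is feasible for the nominal problem, and H3 holds with $\kappa=1-1/M$, also in the form used in [7].

Fix $M$ and let $\ell\to\infty$. The vector $\rho_1-\ell\mathbf e$ does not change, so the return constraint forces the cash holding of $x_1^*$ to tend to zero. Any cluster point $z$ of $x_1^*$ therefore has $\mathbf e^\top z=1$, hence $h^\top z\ge1$, and
$$0\ge z^\top Q_1z-u^\top Q_1u=2M^2(h^\top z-1)+\|z-u\|_{Q_1}^2 .$$
Thus $x_1^*\to u$, and the turnover tends to $\|v-u\|_1=t$.

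Finally, $\eta/\beta\to a$ and $\bar S\varepsilon/(\kappa\beta)\to b$ as $M\to\infty$. Choosing $\ell$ large enough for each $M$ gives the sequence required in Theorem 3.2. Large returns are not essential here, since $P'$ is unchanged when all the means and the target are multiplied by the same positive number.

## 5 Conclusion

For positive definite covariance matrices, the Markowitz portfolio with a target return satisfies explicit global Lipschitz bounds. At a given target, the constant involves the margin and the spacing of the rates, and both are needed in general. After integration over the targets, the worst-case constant without costs has order exactly $K$.

Since $K\le n\lambda_{\max}(Q)/\lambda_{\min}(Q)$, these bounds support the calibration of [7, Sect. 4.5], which minimizes the condition number, for the constrained models $P'$ and $P''$. Our lower bounds concern $P'$. We have not determined the best dependence on the transaction costs.

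## Appendix

We prove Proposition 3.2. The idea is that the path spends variance as it moves, except when the free rates are tightly clustered, and that clusters occur at few scales.

The first ingredient is the $\pi/2$ theorem, the positive semidefinite case of Grothendieck's inequality, in the form given by Nesterov [11]. For $B\succeq0$,
$$\max\{\operatorname{Tr}(BY):Y\succeq0,\ Y_{jj}=1\text{ for all }j\}\le\frac\pi2\max_{s\in\{-1,1\}^n}s^\top Bs .$$

**Lemma A.1** *There are weights $w_j\ge0$ with sum $1$ such that $f^\top Q^{-1}f\le\frac\pi{2\beta}\sum_jw_jf_j^2$ for all $f\in\mathbb R^n$.*

*Proof* For a sign vector $s$, we have $s^\top Q^{-1}s=\max_{x\ne0}(s^\top x)^2/\|x\|_Q^2\le1/\beta$. Apply the $\pi/2$ theorem to $B=Q^{-1}$. The semidefinite program and its dual are strictly feasible, so duality gives a diagonal matrix $D\succeq Q^{-1}$ with $\operatorname{Tr}D\le\pi/(2\beta)$. Take $w_j=D_{jj}/\operatorname{Tr}D$. □

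The second ingredient is a version of the fact, familiar in computational geometry, that $N$ points determine $O(N)$ scales of distance. For a finite nonempty set $Z\subset\mathbb R$ and $u>0$, let
$$D_Z(u)=\max\{|z-z'|:z,z'\in Z,\ |z-z'|\le u\}.$$

**Lemma A.2** *If $Z$ has at most $N$ points and $M\ge1$, then*
$$\int_0^\infty\min\Big\{1,\frac{MD_Z(u)}u\Big\}\frac{du}u\le N(1+\ln(2M)).$$

*Proof* Let $a_1$ be the smallest positive distance in $Z$. Let $a_{i+1}$ be the smallest distance that is at least $2a_i$, as long as one exists. For each $a_i$, join two points of $Z$ at that distance by an edge. The resulting graph has no cycle, since the longest edge of a cycle would be longer than the sum of the others. So there are fewer than $N$ numbers $a_i$.

If $D_Z(u)>0$, then $a_i\le D_Z(u)<2a_i$ for some $i$, and $u\ge a_i$. The integral is thus at most
$$\sum_i\int_{a_i}^\infty\min\Big\{1,\frac{2Ma_i}u\Big\}\frac{du}u,$$
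and each term equals $1+\ln(2M)$. □

*Proof of Proposition 3.2* We assume $\ell_0<\ell_{\max}$, since otherwise $L=0$. We ignore the finitely many targets excluded in Lemma 2.2.

*Step 1: nested sets of rates.* Let $\sigma$ be the probability measure obtained by placing, for each $j$, mass $w_j/2$ at $\rho(j)/(1-\mu_j)$ and mass $w_j/2$ at $\rho(j)/(1+\nu_j)$. Its quantiles
$$q(p)=\min\{r:\sigma((-\infty,r])\ge p\},\qquad 0<p<1,$$
belong to $\mathcal R$. Let $k_*$ be the least integer with $2^{k_*}\ge2n+1$, so that $N:=2^{k_*}\le4n$. Define
$$Z_k=\{\rho_0\}\cup\{q(i2^{-k}):0<i<2^k\}\quad(0\le k<k_*),\qquad Z_{k_*}=\mathcal R .$$
These sets increase with $k$, and $Z_k$ has at most $2^k$ points. For $k<k_*$, an interval disjoint from $Z_k$ has $\sigma$-measure at most $2^{-k}$.

*Step 2: clustered rates force a high speed.* Let $F$ be the cell of $x(\ell)$. We claim that for every $u\ge s_F$,
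$$\frac1{\|x'(\ell)\|_Q}\le4\sqrt{\frac\pi\beta}\ \sum_{k=1}^{k_*}2^{-k/2}D_{Z_k}(u).\tag{12}$$

Let $H_k$ be the convex hull of $J_F\cap Z_k$. These intervals, some possibly empty, increase to $H_{k_*}=J_F$. The length of $H_k$ is at most $D_{Z_k}(u)$. Choose $\bar r$ in the first nonempty $H_k$. If cash is free, then $H_0=\{\rho_0\}$ and so $\bar r=\rho_0$.

The set $J_F\setminus H_{k-1}$ consists of at most two intervals disjoint from $Z_{k-1}$. Its $\sigma$-measure is therefore at most $4\cdot2^{-k}$. On $H_k$ we have $|r-\bar r|\le D_{Z_k}(u)$, and $H_0\subset\{\bar r\}$. Summing over the sets $H_k\setminus H_{k-1}$ gives
$$\int_{J_F}(r-\bar r)^2\,d\sigma(r)\le4\sum_{k=1}^{k_*}2^{-k}D_{Z_k}(u)^2 .$$

Put $f_j=p_j(r_j-\bar r)$ for the free risky assets and $f_j=0$ for the others. Either $\bar r=\rho_0$ or $\sum_jp_jx_j'=0$. In both cases $f^\top x'=G_F(x')=1$. By the Cauchy–Schwarz inequality, Lemma A.1 and $p_j\le2$,
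$$\frac1{\|x'\|_Q^2}\le f^\top Q^{-1}f\le\frac{2\pi}\beta\sum_{j\ge1\text{ free}}w_j(r_j-\bar r)^2\le\frac{4\pi}\beta\int_{J_F}(r-\bar r)^2\,d\sigma(r).$$
The last two displays imply (12).

*Step 3: splitting the path.* On $(\ell_0,\ell_{\max})$, the derivative $V'$ is positive and strictly increasing. Fix $\theta>0$ and put
$$\varphi(\ell)=\frac{V'(\ell)}{\|x'(\ell)\|_Q},\qquad u(\ell)=\frac{2\sqrt S\,\theta}{m\,V'(\ell)} .$$
On the set $\{\varphi\ge\theta\}$ we have $\|x'\|_Q\le V'/\theta$. This set contributes at most $S/(2\theta)$ to $\int\|x'\|_Q\,d\ell$.

On the set $\{\varphi<\theta\}$, inequality (5) gives
$$s_F\le\frac{2\sqrt S}{m\|x'\|_Q}=\frac{\varphi}{\theta}\,u<u .$$
So (12) applies with $u=u(\ell)$, and
$$\frac\varphi\theta=\frac{2\sqrt S}{m\,u\,\|x'\|_Q}\le\sum_{k=1}^{k_*}\frac{M_kD_{Z_k}(u)}u,\qquad\text{where }\ M_k=\frac8m\sqrt{\frac{\pi K}{2^k}} .$$
Here $M_k\ge1$, because $2^k\le4n\le4K$. Since also $\varphi/\theta<1$, each term of the sum can be replaced by its minimum with $1$.

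The identity $V''=\|x'\|_Q^2$ gives
$$\|x'\|_Q=\varphi\,\frac{V''}{V'}=\varphi\,\frac{|u'|}{u}.$$
The function $u$ is strictly decreasing, and smooth on each affine piece of the path. Changing variables on each piece and applying Lemma A.2, we obtain
$$\int_{\{\varphi<\theta\}}\|x'\|_Q\,d\ell\le\theta\sum_{k=1}^{k_*}2^k\big(1+\ln(2M_k)\big).$$

*Step 4: summation.* Write $k=k_*-i$, so that $M_k=2^{i/2}M_{k_*}$. Since $\sum_{i\ge0}2^{-i}=\sum_{i\ge0}i2^{-i}=2$, the last sum is at most
$$N\big(2+\ln(8M_{k_*}^2)\big)=N\Big(2+\ln\frac{512\pi K}{m^2N}\Big).$$
This expression increases with $N$ for $N\le4n$, and $\ln(128\pi)<6$. It is therefore at most
$$B:=4n\Big(8+\ln\frac K{m^2n}\Big).$$
We have shown that $\sqrt\beta\,L\le S/(2\theta)+\theta B$ for every $\theta>0$. The choice $\theta=\sqrt{S/(2B)}$ gives $L\le\sqrt{2KB}$, which is the first inequality of the proposition. The second follows from $8+\ln y\le8y$ for $y=K/(m^2n)\ge1$. □

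## References

1. Abacan, E.J.C., Debuque-Gonzales, M.M., et al.: Abstract on sensitivity bounds for Markowitz-optimal weights. https://econ.upd.edu.ph/?p=2692
2. Best, M.J., Grauer, R.R.: Sensitivity analysis for mean-variance portfolio problems. Manag. Sci. **37**, 980–989 (1991)
3. Cánovas, M.J., Fukushima, M., Parra, J.: Lipschitz modulus of the argmin mapping in convex quadratic optimization. arXiv:2511.11455 (2025)
4. Daniel, J.W.: Stability of the solution of definite quadratic programs. Math. Program. **5**, 41–53 (1973)
5. Dantzig, G.B., Infanger, G.: Multi-stage stochastic linear programs for portfolio optimization. Ann. Oper. Res. **45**, 59–76 (1993)
6. Dybvig, P.H.: Short sales restrictions and kinks on the mean variance frontier. J. Finance **39**, 239–244 (1984)
7. Guigues, V.: Sensitivity analysis and calibration of the covariance matrix for stable portfolio selection. Comput. Optim. Appl. (2011). DOI 10.1007/s10589-009-9260-7
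8. Markowitz, H.: Portfolio selection. J. Finance **7**, 77–91 (1952)
9. Markowitz, H.: The optimization of a quadratic function subject to linear constraints. Naval Res. Logist. Q. **3**, 111–133 (1956)
10. Mestres, P., Allibhoy, A., Cortés, J.: Regularity properties of optimization-based controllers. arXiv:2311.13167 (2023)
11. Nesterov, Yu.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. **9**, 141–160 (1998)
12. Robinson, S.M.: Generalized equations and their solutions, Part II: Applications to nonlinear programming. Math. Program. Study **19**, 200–221 (1982)
13. Subotić, I., Hauswirth, A., Dörfler, F.: Quantitative sensitivity bounds for nonlinear programming and time-varying optimization. arXiv:2006.10693 (2020)
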